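# Weak sharp solutions and exact Farkas certificates in polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that weak sharp solutions of polynomial programs have exact dual certificates resembling those of linear programming. No constraint qualification is imposed, and solutions need not be isolated. At a local weak sharp solution of a program of degree $d$ in $n$ variables, optimality follows from an identity with locally positive polynomial multipliers of degree at most $n(d-1)$. This bound is optimal. If the constraints include bounds on the variables and every global solution is weak sharp, then global optimality follows from a linear relation, with nonnegative constant coefficients, among products of the constraints and the objective gap. The length of the products is polynomial in $n$, $d$, the number of constraints and a normalized sharpness constant. Hence the reformulation–linearization relaxations of the level sets are exact at a polynomial level. This also holds for convex-composite problems with piecewise linear outer functions and polynomial inner maps. For polynomial programs satisfying linear independence and strict complementarity at all solutions, weak sharpness is also necessary for exactness.

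**Keywords** Weak sharp solution · Strong KKT condition · Farkas lemma · Positivstellensatz · Finite convergence

**Mathematics Subject Classification (2020)** 90C23 · 90C46 · 90C31 · 14P10

## 1 Introduction

Let $n,m,d\ge 1$, and let $f,g_1,\dots,g_m$ be real polynomials on $\mathbb R^n$ of degree at most $d$. Consider the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\ge 0,\quad i=1,\dots,m,\tag{1.1}$$

with nonempty feasible set $\Omega$. For $\bar x\in\Omega$, put $S_{\bar x}:=\{x\in\Omega: f(x)\le f(\bar x)\}$. In the terminology of Zheng and Ng [22], $\bar x$ is a *local weak sharp solution* if there are $\eta,\tau>0$ such that

$$\eta\operatorname{dist}(x,S_{\bar x})\le f(x)-f(\bar x)+\tau\sum_{i=1}^m[-g_i(x)]_+\quad\text{for all }x\text{ near }\bar x.\tag{1.2}$$

This is a penalty form of the weak sharp minima of Burke and Ferris [3]. Zheng and Ng related it to their quasi-strong KKT conditions, which require an inclusion between normal cones and subdifferentials at every solution near $\bar x$. For later work on convex-composite error bounds, see [21].

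The model case is linear programming. There every solution is weak sharp, and duality gives more than a family of first-order inclusions: a single identity $f-f(\bar x)=\sum\lambda_ig_i$, with $\lambda_i\ge0$, proves optimality. By the Goldman–Tucker theorem [6], the $\lambda_i$ can be taken positive for exactly those constraints that vanish on the whole solution set. We ask how much of this finite duality follows from weak sharpness alone.

In Sect. 3 we answer the question locally. Let $\bar x$ satisfy (1.2), and let $E'$ index the constraints that vanish on $S_{\bar x}$ near $\bar x$. We prove that there is a polynomial identity

$$\lambda_0\,(f-f(\bar x))=\sum_{i\in E'}\lambda_i\,g_i\tag{1.3}$$

in which every multiplier is positive at $\bar x$ and has degree at most $c(d-1)$. Here $c\le n$ is the rank of the gradients at $\bar x$ of $f$ and the $g_i$, $i\in E'$. The bound is attained, and for $d=1$ the result is the Goldman–Tucker theorem.

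Our main result is global. Put $Q:=[-1,1]^n$ and $\|q\|_Q:=\max_Q|q|$, and assume that

$$\text{the }2n\text{ polynomials }\tfrac12(1\pm x_j)\text{ are among the }g_i,\qquad \|f\|_Q\le\tfrac12,\qquad \|g_i\|_Q\le1.\tag{1.4}$$

A problem with bounded feasible set takes this form after scaling and adding redundant bounds. Let $f^*$ be the optimal value and $S$ the solution set, and put

$$g_0:=f^*-f,\qquad r(x):=\max_{0\le i\le m}[-g_i(x)]_+ .$$

All points of $S$ are local weak sharp solutions if and only if, for some $\kappa\ge1$,

$$\operatorname{dist}(x,S)\le\kappa\, r(x)\quad\forall x\in Q\tag{1.5}$$

(Proposition 2.1). In Sect. 4 we prove that (1.4) and (1.5) imply an identity

$$(f^*-f)^N+\sum_{|\alpha|\le k}c_\alpha\,(f^*-f)^{\alpha_0}g_1^{\alpha_1}\cdots g_m^{\alpha_m}=0,\qquad 1\le N\le k\le(2nmd\kappa)^C,\tag{1.6}$$

where the $c_\alpha$ are nonnegative *numbers* and $C$ is an absolute constant. This identity proves global optimality, since its left side would be positive at any feasible point with $f<f^*$. The set $S$ may have any dimension and may be disconnected.

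Products of constraints as certificates go back to Krivine [13] and Handelman [7], and they underlie the reformulation–linearization technique [19]. Lasserre [14] observed that the resulting linear programming hierarchies generally do not converge finitely. Heijmans-Kuryatnikova, Vera and Zuluaga [8] gave degree bounds for strictly positive polynomials, which grow without limit as the margin of positivity tends to zero. Einsiedler and Tuncel [4] characterized, qualitatively, the ideals that contain a polynomial with positive coefficients. Burgdorf, Scheiderer and Schweighofer [2] obtained certificates for certain polynomials with non-discrete zero sets, such as faces of polytopes, by a separation method that gives no degree bound.

For sums of squares, Nie [16] proved finite convergence in the Archimedean case under linear independence, strict complementarity and second-order sufficiency. Huang [10] recently bounded the order of exactness under these hypotheses. They force $S$ to be finite, and his bound is exponential in the conditioning parameters. Without regularity hypotheses, the Krivine–Stengle theorem [13,20] gives an identity like (1.6) with sums of squares in place of the $c_\alpha$; the degree bound of [15] for it is a tower of exponentials. Like the Krivine–Stengle certificate, and unlike those of [10,16], (1.6) lets the objective enter the products. Under (1.5) this cannot be avoided (see the remarks in Sect. 4).

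The main difficulty is to keep exactness while controlling degrees. An analytic version of (1.3) is elementary, but approximating its multipliers by polynomials destroys the identity. We use traces of Bezoutians to construct exact polynomial relations of small degree and controlled size, and we approximate only within the module of relations.

In Sect. 5 we deduce that one level of a linear programming hierarchy is exact, prove a converse for nondegenerate problems, and treat convex-composite problems. We also show that the level must grow at least like $n(d-1)$ and like $\sqrt\kappa$. We do not try to optimize $C$.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. Open balls in $\mathbb R^n$ and $\mathbb C^n$ are denoted by $\mathbb B(u,\rho)$ and $\mathbb B_{\mathbb C}(u,\rho)$. We put

$$\Theta:=2nmd\kappa .$$

We write $\Theta^{O(1)}$ for a positive number bounded by $\Theta^C$ with $C$ absolute, and $\Theta^{-O(1)}$ for the reciprocal of such a number. For $\alpha\in\mathbb N^{m+1}$, let $g^\alpha:=g_0^{\alpha_0}\cdots g_m^{\alpha_m}$, and let

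$$\mathcal H_k:=\Big\{\sum_{|\alpha|\le k}c_\alpha g^\alpha:\ c_\alpha\ge0\Big\}.$$

If $\deg q\le k$, Markov's inequality and Taylor's formula give

$$\|\partial^\beta q\|_Q\le k^{2|\beta|}\|q\|_Q,\qquad |q(u+h)|\le\|q\|_Q\exp(k^2\|h\|_1)\quad(u\in Q,\ h\in\mathbb C^n).\tag{2.1}$$

In particular, the absolute values of the coefficients of $q$ sum to at most $\|q\|_Q\exp(nk^2)$.

**Proposition 2.1** *Assume (1.4). Then (1.5) holds for some $\kappa$ if and only if every point of $S$ is a local weak sharp solution. Moreover, (1.5) implies that $\operatorname{dist}(\cdot,S)\le\kappa' r$ on a neighbourhood of $Q$, with $\kappa'=\Theta^{O(1)}$.*

*Proof* At $\bar x\in S$, (1.2) gives $\eta\operatorname{dist}(\cdot,S)\le(1+m\tau)r$ near $\bar x$. Since $r>0$ off $S$, compactness yields (1.5).

Conversely, assume (1.5). By (2.1), all the $g_i$ are Lipschitz near $Q$ with constant $L:=2\sqrt n\,d^2$. If $x'$ is the projection of $x$ on $Q$, the box constraints give $\|x-x'\|\le2\sqrt n\,r(x)$. Hence, near $Q$,

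$$\operatorname{dist}(x,S)\le\|x-x'\|+\kappa\big(r(x)+L\|x-x'\|\big)\le\kappa' r(x).$$

If $f(x)<f^*$, it follows that $f^*-f(x)\le L\kappa'\sum_{i\ge1}[-g_i(x)]_+$. Thus, whatever the sign of $f(x)-f^*$, (1.2) holds with $\eta=1/\kappa'$ and $\tau=1+L\kappa'$. ∎

For $\ell\ge1$ and a node $\xi=(-1+2\nu_j/\ell)_{j\le n}$, with integers $0\le\nu_j\le\ell$, define the Bernstein polynomial

$$w_\xi(x):=\prod_{j=1}^n\binom{\ell}{\nu_j}\Big(\frac{1+x_j}2\Big)^{\nu_j}\Big(\frac{1-x_j}2\Big)^{\ell-\nu_j}.$$

For $x\in Q$, these weights are the law of a random vector with independent coordinates, the $j$th being an average of $\ell$ independent signs of mean $x_j$. By Hoeffding's inequality,

$$\sum_{\|\xi-x\|\ge t}w_\xi(x)\le2n\exp\Big(-\frac{\ell t^2}{2n}\Big).\tag{2.2}$$

The next lemma combines two known devices: inversion of a positive operator, as in [5], and reduction to a simple set by a polynomial cutoff, as in [1]. We give the proof because we need polynomial dependence on all parameters at once.

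**Lemma 2.1** *Assume (1.4). Let $K\ge2$ be an integer, and let $q$ be a real polynomial with $\deg q\le K$ and $\|q\|_Q\le K$.*

(i) *If $q\ge1$ on $Q$, then $q\in\mathcal H_k$ with $k=n^2K^5$.*

(ii) *If $q\ge1$ on $\{x\in Q:r(x)\le1/K\}$, then $q\in\mathcal H_k$ with $k=(nmdK)^{O(1)}$.*

*Proof* (i) Take $\ell=nK^5$. The operator $Tp:=\sum_\xi p(\xi)w_\xi$ preserves the space of polynomials of degree at most $K$. Each coordinate of the random vector above has variance at most $1/\ell$. Replacing the coordinates one at a time and using (2.1), we get on this space

$$\|Tp-p\|_Q\le\frac1{2\ell}\sum_j\|\partial_j^2p\|_Q\le\frac{\|p\|_Q}{2K}.$$

So $T$ is invertible there, and $p:=T^{-1}q$ satisfies $\|p-q\|_Q\le\|q\|_Q/K\le1$. Thus $p\ge0$ on $Q$, and $q=\sum_\xi p(\xi)w_\xi\in\mathcal H_{n\ell}$.

(ii) Put $\varepsilon:=1/(4m+4)$. Let $\chi$ be the sum of the univariate Bernstein polynomials whose nodes are at most $-1/(2K)$. Then $0\le\chi\le1$ on $[-1,1]$. By (2.2), a degree $(mK)^{O(1)}$ ensures that $\chi\le\varepsilon/(4K^2)$ on $[0,1]$ and $\chi\ge\frac12$ on $[-1,-1/K]$. Set

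$$b_i:=\varepsilon+4K^2\chi(g_i),\qquad b:=q-\sum_{i=0}^m b_ig_i .$$

On $Q$ we have $b_i\ge\varepsilon$ and $b_ig_i\le2\varepsilon$. Hence $b\ge\frac12$ where $r\le1/K$. At any other point of $Q$, some $g_j$ is below $-1/K$, so $-b_jg_j\ge2K$ and $b\ge K-\frac12$. Now apply (i) to $2b$ and to each $b_i/\varepsilon$. ∎

We use three standard facts of complex algebraic geometry [9,11].

(a) Every irreducible component of the zero set of $c$ polynomials of degree at most $d$ has degree at most $d^c$.

(b) An irreducible projective variety of positive codimension and degree $D$ lies in a hypersurface of degree at most $D$.

(c) A linear projection whose centre misses such a variety is finite on it and does not increase its degree. If the projection is onto, it is a $D$-sheeted unramified covering off a proper algebraic subset.

**Lemma 2.2** *Let $W\subset\mathbb C^{n+1}$ be the cone over an irreducible projective variety of codimension $c\ge1$ and degree at most $D$. Then there is a $c$-dimensional subspace $L$ such that*

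$$\operatorname{dist}(X,L)\ge(4D)^{-c/2}\|X\|\quad\forall X\in W.$$

*Proof* By (b), some nonzero form $P$ of degree at most $D$ vanishes on $W$. Let $a$ maximize $|P|$ on the unit sphere, and normalize so that $P(a)=1$. For a unit vector $v\perp a$ and $|t|\le D^{-1/2}$,

$$|P(a+tv)|\le(1+|t|^2)^{D/2}\le\sqrt3 .$$

By the Schwarz–Pick lemma, $P(a+tv)\ne0$ for $|t|<(3D)^{-1/2}$. So $X=sa+tv\in W$ implies $|s|^2\le3D|t|^2$, and hence $\|X\|^2\le4D|t|^2$.

Thus the orthogonal projection onto $a^\perp$ shortens vectors of $W$ by a factor of at most $\sqrt{4D}$. By (c), the image of $W$ is a cone of the same kind, of codimension $c-1$. Repeat the construction $c$ times, and let $L$ be the span of the vectors $a$ obtained. ∎

## 3 Polynomial multipliers and local weak sharp solutions

If $c+1$ polynomials vanish on a variety of codimension $c$, their gradients are linearly dependent along it, with Jacobian minors as coefficients. We first show that such a dependence comes from an exact relation among the polynomials. The link between Bezoutians, traces and Jacobians is classical [17], and trace formulas are an established tool for the effective Nullstellensatz [12]. The form below concerns one component and assumes nothing about the others.

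**Proposition 3.1** *Let $V\subset\mathbb C^n$ be an irreducible variety of codimension $c\ge1$ and degree $D\le d^n$. Let $h_0,\dots,h_c$ be real polynomials of degree at most $d$ that vanish on $V$ and satisfy $\|h_i\|_Q\le1$. Let $U$ be an $n\times c$ matrix with orthonormal columns. Then there are complex polynomials $s_0,\dots,s_c$ of degree at most $c(d-1)$ such that*

$$\sum_{i=0}^c s_ih_i=0,\qquad s_0(x)=\det\big((h_1,\dots,h_c)'(x)\,U\big)\quad\forall x\in V,$$

*and $|s_i(x)|\le\exp\big((2nd)^{O(1)}\big)(1+\|x\|)^{c(d-1)}$ on $\mathbb C^n$.*

*Proof* Let $P_i(x_0,x):=x_0^dh_i(x/x_0)$ and $P:=(P_0,\dots,P_c)$. These forms vanish on the cone $W$ over the projective closure of $V$. Take $L$ from Lemma 2.2, and put $\delta:=(4D)^{-c/2}$. Let the columns of $R_0$ be an orthonormal basis of $L$. Let $R_1$ be $U$ with a zero row added on top, and put $R_t:=R_0+t(R_1-R_0)$.

Fix $t\in[0,\delta/8]$, so that $\|R_t-R_0\|\le\delta/4$. Suppose that $X'=X-R_ty\in W$. Then $\|y\|\le2(\|X\|+\|X'\|)$ and

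$$\delta\|X'\|\le\operatorname{dist}(X',L)\le\|X\|+\tfrac\delta4\|y\|.$$

Therefore

$$\|X'\|\le3\|X\|/\delta .\tag{3.1}$$

In particular, $W$ meets the range of $R_t$ only at $0$. By (c), for $X$ outside a proper algebraic subset $Z\subset\mathbb C^{n+1}$, the affine space $X+\operatorname{ran}R_t$ meets $W$ in $D$ distinct points $X^1,\dots,X^D$. These depend locally holomorphically on $X$, and $W\setminus Z$ is dense in $W$.

Consider the $(c+1)\times c$ matrix

$$A(X,X'):=\int_0^1P'\big(X'+\theta(X-X')\big)R_t\,d\theta .$$

Let $\Delta_i(X,X')$ be $(-1)^i$ times its minor with row $i$ deleted, and put

$$S_i^t(X):=\sum_{l=1}^D\Delta_i(X,X^l)\qquad(X\notin Z).$$

Writing $X-X^l=R_ty^l$ and using $P(X^l)=0$, we have

$$P(X)=A(X,X^l)\,y^l .\tag{3.2}$$

So the square matrix $\big(P(X),A(X,X^l)\big)$ is singular. Expanding along its first column and summing over $l$ gives $\sum_iS_i^tP_i=0$.

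By (2.1) and (3.1), the entries of $A(X,X^l)$ are bounded by $d\exp(nd^2)(3\|X\|/\delta)^{d-1}$. Hence

$$|S_i^t(X)|\le\exp\big((2nd)^{O(1)}\big)\|X\|^{c(d-1)} .$$

By the Riemann extension theorem and Liouville's theorem, $S_i^t$ is a polynomial of degree at most $c(d-1)$.

Now let $X\in W\setminus Z$. Then $X$ is one of the points $X^l$. For each of the others, (3.2) shows that $A(X,X^l)$ annihilates $y^l\ne0$, so all its maximal minors vanish. Consequently

$$S_0^t(X)=\Delta_0(X,X)=\det\big((P_1,\dots,P_c)'(X)R_t\big),\tag{3.3}$$

and by continuity this holds on all of $W$.

The right side of (3.3) is a polynomial of degree at most $c$ in $t$. By Lagrange interpolation, its value at $t=1$ is a combination of its values at $t_j=j\delta/(8c)$, $0\le j\le c$, with fixed coefficients $|\omega_j|\le(8c/\delta)^c$. The polynomials $s_i(x):=\sum_j\omega_jS_i^{t_j}(1,x)$ have the required properties. ∎

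In the next two statements, $g_0,\dots,g_m$ are arbitrary real polynomials of degree at most $d$, $S:=\{x:g_i(x)\ge0,\ 0\le i\le m\}$, and $r$ is defined as before. For $u\in S$, let

$$I(u):=\{i:g_i(u)=0\},\qquad E(u):=\{i: g_i=0\text{ on a neighbourhood of }u\text{ in }S\}.$$

Call $u$ *generic* if $E(u)=I(u)$. Generic points are dense in $S$: in any nonempty relatively open subset, a point with the fewest active indices is generic.

A *relation* on an index set $E$ is a vector $(s_i)_{i\in E}$ of functions with $\sum_{i\in E}s_ig_i=0$. We shall assume that

$$\|g_i\|_Q\le1\ \ \forall i,\qquad u\in S\cap Q\text{ is generic},\qquad E:=E(u)\ne\emptyset,\qquad \operatorname{dist}(\cdot,S)\le\kappa r\text{ near }u.\tag{3.4}$$

Put $a_i:=\nabla g_i(u)$, $\mathcal N:=\operatorname{span}\{a_i:i\in E\}$ and $c:=\dim\mathcal N$. Part (i) below is the analogue, at a generic point, of the quasi-strong KKT condition of [22].

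**Lemma 3.1** *Under (3.4), the following statements hold.*

(i) $\{v\in\mathcal N:\|v\|\le1/\kappa\}\subset\operatorname{conv}\{a_i:i\in E\}$.

(ii) *If $B\subset E$ and $(a_b)_{b\in B}$ is a basis of $\mathcal N$, then $S$ coincides near $u$ with the zero set of $g_B:=(g_b)_{b\in B}$.*

*Proof* Near $u$ we have $r=\max_{i\in E}[-g_i]_+$.

(i) Let $0\ne h\in\mathcal N$, and let $x_t\in S$ be nearest to $u-th$. Along a sequence $t\downarrow0$, the bounded quotients $(x_t-u)/t$ converge to some $v$. Since $g_i(x_t)=0$ for $i\in E$, we have $v\perp\mathcal N$. Hence

$$\|h\|\le\|h+v\|=\lim\frac{\operatorname{dist}(u-th,S)}t\le\kappa\max_{i\in E}[\langle a_i,h\rangle]_+ .$$

Separation in $\mathcal N$ gives (i).

(ii) Write $a_j=\sum_bt_{jb}a_b$ for $j\in E$. Then $\varphi_j:=g_j-\sum_bt_{jb}g_b$ has zero gradient at $u$. Let $x$ be close to $u$ with $g_B(x)=0$, and let $y\in S$ be nearest to $x$. Then

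$$|g_j(x)|=|\varphi_j(x)-\varphi_j(y)|\le\frac{\|x-y\|}{2\kappa}\quad\forall j\in E.$$

The error bound gives $\|x-y\|\le\frac12\|x-y\|$, so $x\in S$. The reverse inclusion holds because $B\subset E(u)$. ∎

In the following proposition, the radius does not depend on the size of the neighbourhoods in (3.4).

**Proposition 3.2** *There are $\rho=\Theta^{-O(1)}$ and $K=\Theta^{O(1)}$, depending only on $\Theta$, such that (3.4) implies the following.*

(i) *Let $y\in S\cap\mathbb B(u,\rho)$. Then $g_i(y)=0$ for $i\in E$, and the gradients $\nabla g_i(y)$, $i\in E$, have rank $c$. There is a real polynomial relation on $E$, of degree at most $c(d-1)$, all of whose entries are positive at $y$.*

(ii) *There is a real polynomial relation $\lambda^u$ on $E$ such that, for all $i\in E$,*

$$\deg\lambda_i^u\le K,\qquad \|\lambda_i^u\|_Q\le\exp K,\qquad 1\le\lambda_i^u\le K\ \text{ on }\mathbb B(u,\rho).$$

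*Proof* If $c=0$, Lemma 3.1(ii) shows that $S$ is a neighbourhood of $u$. Then $g_i\equiv0$ for $i\in E$, and we take all entries equal to $1$. Assume that $c\ge1$.

*Step 1: coordinates.* Among the bases $(a_b)_{b\in B}$ of $\mathcal N$ with $B\subset E$, choose one spanning the largest volume. By Cramer's rule, the coefficients $t_{jb}$ above satisfy $|t_{jb}|\le1$. Lemma 3.1(i) then gives $\|h\|\le\kappa\sum_b|\langle a_b,h\rangle|$ for $h\in\mathcal N$.

Let the columns of $U$ and $U_\perp$ be orthonormal bases of $\mathcal N$ and $\mathcal N^\perp$, and define

$$\Phi(x)=(z,w):=\big(U_\perp^{T}(x-u),\,g_B(x)\big).$$

Then $\|\Phi'(u)^{-1}\|\le\kappa\sqrt n$. By (2.1), the $g_i$ and their first two derivatives are bounded by $\Theta^{O(1)}$ on $\mathbb B_{\mathbb C}(u,1/(nd^2))$. So on a smaller ball, of radius $\sigma_0=\Theta^{-O(1)}$, we have $\|\Phi'(u)^{-1}\Phi'(x)-\mathrm{Id}\|\le\frac12$. On that ball $\Phi$ is injective, and its image contains $\mathbb B_{\mathbb C}(0,\sigma)$ with $\sigma:=\sigma_0/(2\kappa\sqrt n)$. Moreover,

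$$J(x):=\det\big(g_B'(x)U\big)=\pm\det\Phi'(x)\quad\text{satisfies}\quad|J(x)|\ge(2\kappa\sqrt n)^{-n}.\tag{3.5}$$

We use $(z,w)\in\mathbb B_{\mathbb C}(0,\sigma)$ as holomorphic coordinates; real points have real coordinates and conversely. Let $M:=\{w=0\}$. A holomorphic function $h$ that vanishes on $M$ satisfies

$$h=\sum_{b\in B}w_b\int_0^1(\partial_{w_b}h)(z,tw)\,dt .\tag{3.6}$$

*Step 2: a positive analytic relation.* From now on, $j$ ranges over $E\setminus B$. By Lemma 3.1(ii), $g_j(z,0)=0$ for small real $z$, so $g_j$ vanishes on $M$. By (3.6),

$$g_j=\sum_bh_{jb}\,g_b.$$

The $h_{jb}$ are real at real points, and $h_{jb}(u)=t_{jb}$. By Cauchy's estimates, they and their first derivatives are bounded by $\Theta^{O(1)}$ on $\mathbb B_{\mathbb C}(0,\sigma/2)$.

By Lemma 3.1(i), the vector $-2\sum_{i\in E}a_i$ is a nonnegative combination of the $a_i$ with coefficients at most $\Theta^{O(1)}$. So there are numbers $2\le\mu_i\le\Theta^{O(1)}$ with $\sum_{i\in E}\mu_ia_i=0$. Put

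$$\lambda_j:=\mu_j,\qquad\lambda_b:=-\sum_j\mu_jh_{jb}.$$

Then $\lambda$ is a holomorphic relation on $E$. Since the $a_b$ are independent, $\lambda(u)=\mu$. Hence

$$|\lambda_i-\mu_i|\le\tfrac12\quad\forall i\in E\tag{3.7}$$

on a complex ball about $u$ of radius $\Theta^{-O(1)}$.

*Step 3: expression through polynomial relations.* The connected manifold $M$ is an open subset of an irreducible component $V$ of the complex zero set of $g_B$. This component has codimension $c$ and degree at most $d^c$, and each $g_j$ vanishes on it. Proposition 3.1, applied to $(g_j,g_B)$, gives a polynomial relation $s^j$, supported on $B\cup\{j\}$, whose $j$th entry equals $J$ on $M$.

The holomorphic relation $v:=\lambda-J^{-1}\sum_j\mu_js^j$ therefore has $v_j=0$ on $M$. By (3.6), $v_j=\sum_bv_{jb}g_b$. Let $e_i$ be the unit vectors, and let $k^{il}:=g_le_i-g_ie_l$ be the trivial relations. Then

$$\tilde v:=v-\sum_{j,b}v_{jb}k^{jb}$$

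is a relation supported on $B$, that is, $\sum_bw_b\tilde v_b=0$. For $b,b'\in B$, define the antisymmetric array

$$v_{bb'}:=\int_0^1t\,\big(\partial_{w_{b'}}\tilde v_b-\partial_{w_b}\tilde v_{b'}\big)(z,tw)\,dt .$$

Differentiating the relation gives $\sum_{b'}w_{b'}\partial_{w_b}\tilde v_{b'}=-\tilde v_b$. Hence

$$\sum_{b'}v_{bb'}w_{b'}=\int_0^1\frac d{dt}\big(t\,\tilde v_b(z,tw)\big)\,dt=\tilde v_b .$$

We have shown that

$$\lambda=\sum_j\frac{\mu_j}{J}\,s^j+\sum_{j,b}v_{jb}\,k^{jb}+\sum_{b<b'}v_{bb'}\,k^{bb'} .\tag{3.8}$$

By (3.5), Proposition 3.1 and two more applications of Cauchy's estimates, the coefficients $\mu_j/J$, $v_{jb}$ and $v_{bb'}$ are bounded on $\mathbb B_{\mathbb C}(0,\sigma/8)$ by some $A=\exp(\Theta^{O(1)})$.

Return to the variable $x$. Since $\Phi$ has Lipschitz constant $\Theta^{O(1)}$, we can fix $\rho=\Theta^{-O(1)}\le1$ such that (3.7), (3.8) and this bound hold on $\mathbb B_{\mathbb C}(u,2\rho)$.

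*Step 4: conclusion.* Let $y\in S\cap\mathbb B(u,\rho)$. All $\lambda_i(y)$ are positive and $\sum\lambda_i(y)g_i(y)=0$, so $g_i(y)=0$ for $i\in E$. Then $\nabla g_j(y)=\sum_bh_{jb}(y)\nabla g_b(y)$, and the rank is $c$. The trivial relations vanish at $y$. By (3.8), the polynomial relation $J(y)^{-1}\sum_j\mu_js^j$ takes the value $\lambda(y)$ at $y$. Taking real parts of its coefficients proves (i).

For (ii), replace each coefficient in (3.8) by its Taylor polynomial of degree $l$ at $u$. *The result is still an exact relation.* The homogeneous Taylor term of degree $\nu$ of a coefficient is bounded on $\mathbb C^n$ by $A(\|x-u\|/2\rho)^\nu$. So the truncation error is at most $A2^{-l}$ on $\mathbb B(u,\rho)$, and the Taylor polynomial is bounded by $(l+1)A(\sqrt n/\rho)^l$ on $Q$.

Formula (3.8) involves at most $(m+1)^2$ polynomial relations, each bounded by $\exp(\Theta^{O(1)})$ on $Q\cup\mathbb B(u,\rho)$. Thus some $l=\Theta^{O(1)}$ makes the total error at most $\frac12$ in each entry on $\mathbb B(u,\rho)$. Taking real parts and using (3.7), we obtain (ii). ∎

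**Theorem 3.1** *Let $\bar x$ be a local weak sharp solution of (1.1). Put $g_0:=f(\bar x)-f$, so that $S=S_{\bar x}$. Let $E:=E(\bar x)$, and let $c$ be the rank of $\{\nabla g_i(\bar x):i\in E\}$. Then $0\in E$, and there are real polynomials $\lambda_i$ such that*

$$\sum_{i\in E}\lambda_ig_i=0,\qquad\lambda_i(\bar x)>0,\qquad\deg\lambda_i\le c(d-1)\quad\forall i\in E.$$

*For all $1\le c\le n$ and $d\ge1$, there are problems for which this degree cannot be lowered.*

*Proof* By (1.2), $g_0$ vanishes on $S$ near $\bar x$, so $0\in E$. Translate $\bar x$ to the origin, and scale each $g_i$ so that $\|g_i\|_Q\le1$. By (1.2) again, $\operatorname{dist}(\cdot,S)\le\kappa r$ near $\bar x$ for some $\kappa\ge1$. Let $\rho$ be given by Proposition 3.2.

Choose a generic point $u$ so close to $\bar x$ that (3.4) holds, $E(\bar x)\subset E(u)$ and $\|u-\bar x\|<\rho$. Proposition 3.2(i) shows that $E(u)\subset E(\bar x)$. With $y=\bar x$, it also provides the multipliers.

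For optimality it suffices to treat $c=n$, since unused variables can be added. Take the box constraints together with

$$f(x)=\frac1{2n}\sum_{i=1}^nx_i,\qquad g_i(x)=\frac12\Big(\big(1+\tfrac{x_i}d\big)^d-1\Big),\quad 1\le i\le n.\tag{3.9}$$

Then (1.4) holds and $S=\{0\}$. On $Q$ we have $[-x_i]_+\le4r(x)$, so

$$\|x\|\le\sum_i x_i+2\sum_i[-x_i]_+\le10n\,r(x).$$

Thus (1.5) holds with $\kappa=10n$.

Let $\omega$ range over the $n$-tuples of $d$th roots of unity, and put $x(\omega):=(d(\omega_i-1))_{i\le n}$. The polynomials $g_1,\dots,g_n$ vanish at all these points, whereas $\operatorname{Re}f(x(\omega))<0$ unless $x(\omega)=0$. A monomial of degree less than $n(d-1)$ has some exponent at most $d-2$, which gives the Euler–Jacobi type identity

$$\sum_\omega\omega_1\cdots\omega_n\,q(x(\omega))=0\quad\text{whenever }\deg q<n(d-1).\tag{3.10}$$

In any relation on $E=\{0,\dots,n\}$, the entry $\lambda_0$ vanishes at every $x(\omega)\ne0$. If its degree were less than $n(d-1)$, (3.10) would give $\lambda_0(0)=0$. ∎

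*Remark* The rational functions $\lambda_i/\lambda_0$ are KKT multipliers at all solutions near $\bar x$ simultaneously. The identity proves local optimality, but it does not imply weak sharpness, as $f=g_1=x^3$ shows.

## 4 Farkas certificates and global weak sharp solutions

We return to (1.4) and (1.5), with $g_0=f^*-f$. The set $E(u)$ may differ between components of $S$, so the local relations cannot be patched directly. We first multiply them by monomials so that they all involve the same products. The following lemma makes this possible. Its proof is the uncrossing argument familiar from convex games [18].

**Lemma 4.1** *Let $N:=(m+1)^2$, and write $\alpha(F):=\sum_{i\in F}\alpha_i$. Put*

$$\Gamma:=\big\{\alpha\in\mathbb N^{m+1}:\ |\alpha|=N,\ \ \alpha(F)\ge|F|^2\text{ whenever }0\in F\subset\{0,\dots,m\}\big\}.$$

*Then $Ne_0\in\Gamma$, and every index set $E$ containing $0$ has the following property:*

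$$\forall\alpha\in\Gamma\ \ \exists i\in E:\qquad\alpha_i\ge1\quad\text{and}\quad\alpha-e_i+e_j\in\Gamma\ \ \forall j\in E.\tag{4.1}$$

*Proof* The first assertion is clear. Fix $\alpha\in\Gamma$, and call $F\ni0$ tight if $\alpha(F)=|F|^2$. If two tight sets $F,F'$ were incomparable, we would have

$$\alpha(F\cup F')+\alpha(F\cap F')=|F|^2+|F'|^2<|F\cup F'|^2+|F\cap F'|^2,$$

contrary to $\alpha\in\Gamma$. So the tight sets form a chain.

If all tight sets contain $E$, take $i=0$; note that $\alpha_0\ge1$. Otherwise, let $F^*$ be the largest tight set not containing $E$, and take $i\in E\setminus F^*$. Then

$$\alpha_i=\alpha(F^*\cup\{i\})-\alpha(F^*)\ge1.$$

In both cases, every tight set that contains $i$ contains $E$. Therefore moving one unit from $i$ to $j\in E$ decreases $\alpha(F)$ only for sets $F$ that are not tight, and the new vector lies in $\Gamma$. ∎

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Suppose that (1.1) satisfies (1.4) and (1.5), and let $N=(m+1)^2$. Then*

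$$-(f^*-f)^N\in\mathcal H_k\quad\text{for some }k\text{ with }N\le k\le(2nmd\kappa)^C .$$

*If $S$ is connected, the same holds with $N=1$.*

*Proof* By Proposition 2.1, (3.4) holds at every generic $u\in S$, with $\kappa'=\Theta^{O(1)}$ in place of $\kappa$, and $0\in E(u)$. Let $\rho$, $K$ and $\lambda^u$ be given by Proposition 3.2.

*Step 1: a common set of products.* In general, take $\Gamma$ from Lemma 4.1.

If $S$ is connected, we make a smaller choice. By Proposition 3.2(i), generic points at distance less than $\rho$ have the same set $E(u)$. By connectedness and density, any two generic points are joined by a finite chain of such steps. So $E(u)$ is a fixed set $E$, and we take $N=1$ and $\Gamma=\{e_i:i\in E\}$.

In both cases, $Ne_0\in\Gamma$ and (4.1) holds for each $E(u)$. Fix a generic $u$, and let $i(\alpha)$ be the index given by (4.1). Then

$$0=\sum_{\alpha\in\Gamma}g^{\alpha-e_{i(\alpha)}}\sum_{j\in E(u)}\lambda_j^ug_j=\sum_{\beta\in\Gamma}q_\beta^u\,g^\beta,$$

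where $q_\beta^u$ is the sum of $\lambda_j^u$ over the pairs $(\alpha,j)$ with $\alpha-e_{i(\alpha)}+e_j=\beta$. One such pair is $(\beta,i(\beta))$. There are at most $(m+1)^2$ of them, since each is determined by $i(\alpha)$ and $j$. Hence, with $K_1:=(m+1)^2K$,

$$\deg q_\beta^u\le K_1,\qquad\|q_\beta^u\|_Q\le\exp K_1,\qquad 1\le q_\beta^u\le K_1\ \text{ on }\mathbb B(u,\rho).\tag{4.2}$$

*Step 2: patching.* By (2.2), there is $\ell=\Theta^{O(1)}$ such that

$$\sum_{\|\xi-x\|\ge\rho/3}w_\xi(x)\le\tfrac14\exp(-K_1)\quad\forall x\in Q.\tag{4.3}$$

Let $G$ be the set of nodes $\xi$ with $\operatorname{dist}(\xi,S)<2\rho/3$. For $\xi\in G$, choose a generic point $u(\xi)$ with $\|u(\xi)-\xi\|<2\rho/3$, and put

$$q_\beta:=\sum_{\xi\in G}w_\xi\,q_\beta^{u(\xi)} .$$

These polynomials have degree $\Theta^{O(1)}$, and they satisfy the exact identity

$$\sum_{\beta\in\Gamma}q_\beta\,g^\beta=0.\tag{4.4}$$

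Let $x\in Q$. By (4.2) and (4.3), the nodes with $\|\xi-x\|\ge\rho/3$ contribute at most $\frac14$ in absolute value to $q_\beta(x)$. For every other node of $G$, we have $x\in\mathbb B(u(\xi),\rho)$, so $1\le q_\beta^{u(\xi)}(x)\le K_1$. Thus $\|q_\beta\|_Q\le K_1+1$.

Suppose also that $r(x)\le\rho/(3\kappa)$. Then $\operatorname{dist}(x,S)\le\rho/3$ by (1.5), so every node with $\|\xi-x\|<\rho/3$ belongs to $G$. These nodes have total weight at least $\frac34$. Therefore $q_\beta(x)\ge\frac34-\frac14=\frac12$.

*Step 3: constant coefficients.* By Step 2, Lemma 2.1(ii) applies to each $4q_\beta-1$. It gives $4q_\beta-1\in\mathcal H_{k'}$ with $k'=\Theta^{O(1)}$. By (4.4),

$$-g_0^N=\sum_{\beta\in\Gamma\setminus\{Ne_0\}}g^\beta+\sum_{\beta\in\Gamma}(4q_\beta-1)g^\beta\in\mathcal H_{k'+N}.\qquad∎$$

*Remark* The objective must be allowed in the products, even if sums of squares are admitted as coefficients. On the square, take $f=x_2/2$ and $g_1=x_2(2-x_1)/3$. Then $S=[-1,1]\times\{0\}$, and (1.5) holds with $\kappa=3$.

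A representation of $f-f^*$ of Handelman, Putinar or Schmüdgen type would give $f=\sigma_0+\sigma_1g_1$, where $\sigma_0,\sigma_1$ are polynomials and $\sigma_0\ge0$ on $Q$. Then $\sigma_0$ and $\partial_2\sigma_0$ vanish on $S$. It follows that $(2-x_1)\sigma_1(x_1,0)\equiv\frac32$, which is impossible.

*Remark* For disconnected $S$, the exponent $N=1$ may fail. On the square, take

$$g_1=\tfrac14-x_1^2,\qquad g_2=x_2,\qquad f=\tfrac18\big(\tfrac12-x_1\big)\big(\tfrac12+x_1+x_2\big).$$

Then $S=(\{\frac12\}\times[0,1])\cup\{(-\frac12,0)\}$. The constraints have a Lipschitz error bound on $Q$, and $f\ge\frac1{16}\operatorname{dist}(\cdot,S)$ on $\Omega$. So (1.5) holds.

Suppose that $-g_0\in\mathcal H_k$. Every product that occurs must vanish at $(\frac12,\frac12)$, so it contains $g_0$ or $g_1$. Thus $(1+\sigma_0)g_0+\sigma_1g_1=0$ with $\sigma_0\ge0$ on $S$. Differentiating at $(-\frac12,0)$ contradicts the independence of $\nabla g_0$ and $\nabla g_1$ there.

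## 5 Applications to finite convergence of linear programming relaxations

Assume (1.4). For $t\in\mathbb R$, the reformulation–linearization relaxation [19] of level $k$ of the system $f\le t$, $g_1\ge0,\dots,g_m\ge0$ asks for a linear functional $\Lambda$, on the polynomials of degree at most $kd$, such that

$$\Lambda(1)=1,\qquad\Lambda\big((t-f)^{\alpha_0}g_1^{\alpha_1}\cdots g_m^{\alpha_m}\big)\ge0\quad\text{for }|\alpha|\le k.\tag{5.1}$$

For fixed $t$, this is a linear feasibility problem with at most $(k+1)^{m+1}$ inequalities. If $t\ge f^*$, evaluation at a point of $S$ solves it.

We call level $k$ *exact* if (5.1) is infeasible for every $t<f^*$. At an exact level, bisection finds $f^*$ within $\varepsilon$ using $O(\log(1/\varepsilon))$ linear programs, whose numbers of variables and constraints do not depend on $\varepsilon$.

**Theorem 5.1** *Assume (1.4). The following assertions hold.*

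(a) *If (1.5) holds, then some level $k\le(2nmd\kappa)^C$ is exact.*

(b) *Suppose that at each point of $S$ the gradients of the active constraints are linearly independent and their KKT multipliers are positive. Then some level is exact if and only if every point of $S$ is a local weak sharp solution.*

*Proof* (a) Take $N$ and $k$ from Theorem 4.1. Suppose that $\Lambda$ solves (5.1) with $\varepsilon:=f^*-t>0$. Expanding the powers of $g_0=(t-f)+\varepsilon$ shows that $\Lambda\ge0$ on $\mathcal H_k$ and that $\Lambda(g_0^N)\ge\varepsilon^N$. This contradicts $-g_0^N\in\mathcal H_k$.

(b) Sufficiency follows from (a) and Proposition 2.1. Conversely, let level $k$ be exact, and let $u\in S$. Let $A\subset\{1,\dots,m\}$ be the active set at $u$, and let $M$ be the germ at $u$ of the complex manifold $\{g_i=0,\ i\in A\}$.

Suppose that $f$ is not constant on $M$. By the open mapping theorem, there are points $z\in M$ arbitrarily close to $u$ at which $t:=f(z)$ is real and less than $f^*$. The functional $\Lambda(q):=\operatorname{Re}q(z)$ vanishes on every product that contains $t-f$ or an active constraint. For $z$ close to $u$, it is positive on the finitely many other products in (5.1). This contradicts exactness.

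So $f=f^*$ on $M$, and the real points of $M$ near $u$ lie in $S$. As in (3.6), $f-f^*=\sum_{i\in A}\lambda_ig_i$ near $u$, with real analytic $\lambda_i$. The numbers $\lambda_i(u)$ are the KKT multipliers, so they are positive. Now

$$\sum_{i\in A}\lambda_i|g_i|=f-f^*+2\sum_{i\in A}\lambda_i[-g_i]_+ ,$$

and linear independence gives $\operatorname{dist}(x,S)=O\big(\sum_{i\in A}|g_i(x)|\big)$ near $u$. Together these yield (1.2). ∎

Next consider the convex-composite problem of [22] on the cube,

$$\min\psi_0(F_0(x))\quad\text{s.t.}\quad\psi_i(F_i(x))\le0\ \ (i=1,\dots,l),\quad x\in Q,$$

where the $F_i$ are polynomial maps of degree at most $d$ and each $\psi_i$ is a maximum of finitely many affine functions. Listing the affine pieces, we write the constraints, including the box, as $g_1\ge0,\dots,g_m\ge0$, and the objective as $\phi=\max_{j\le p}f_j$. Scale so that the $g_i$ are as in (1.4) and $\|f_j\|_Q\le\frac14$. Let $\phi^*$ be the optimal value and $S\ne\emptyset$ the solution set.

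**Corollary 5.1** *In this setting, suppose that $\kappa\ge1$ and*

$$\operatorname{dist}(x,S)\le\kappa\max\big\{[\phi(x)-\phi^*]_+,\ \max_i[-g_i(x)]_+\big\}\quad\forall x\in Q.$$

*Then there is $k=(2n(m+p)d\kappa)^{O(1)}$ such that, for every $t$, the level $k$ relaxation of the system $t-f_j\ge0$ $(j\le p)$, $g_i\ge0$ $(i\le m)$ is feasible if and only if $t\ge\phi^*$.*

*Proof* Minimize $y/2$ over $(x,y)\in[-1,1]^{n+1}$ subject to $y/2-f_j(x)\ge0$ and $g_i(x)\ge0$. This problem satisfies (1.4), and its solution set is $S\times\{2\phi^*\}$. Let $\tilde r$ be its residual.

Since $\phi(x)-\phi^*\le2\tilde r$, we have $\operatorname{dist}(x,S)\le2\kappa\tilde r$. Since $\phi$ is Lipschitz on $Q$ with constant $\sqrt n\,d^2$, we also have $|y/2-\phi^*|\le(1+2\kappa\sqrt n\,d^2)\tilde r$. So Theorem 4.1 applies.

In the resulting identity, substitute $y=2t$ with $-\frac12\le t<\phi^*$. This expresses $-(\phi^*-t)^N<0$ as a nonnegative combination of products of at most $k$ of the polynomials $t-f_j$ and $g_i$. Hence the relaxation is infeasible for these $t$. A functional that is feasible for one value of $t$ is feasible for all larger values, so smaller $t$ are excluded too. For $t\ge\phi^*$, evaluate at a point of $S$. ∎

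The last result shows that polynomial growth in $n$, $d$ and $\kappa$ is unavoidable in Theorem 5.1(a), and hence in Theorem 4.1.

**Proposition 5.1** (i) *For problem (3.9), which has $m=3n$ and $\kappa=10n$, no level $k\le n(d-1)$ is exact.*

(ii) *For each $\kappa\ge8$, there is a problem with $n=1$, $m=2$ and $d=3$ that satisfies (1.4) and (1.5) and has no exact level $k\le\sqrt{\kappa/8}$.*

*Proof* (i) For $t<0$ close to $0$, put

$$\Lambda_t(q):=\operatorname{Re}\sum_\omega\omega_1\cdots\omega_n\,\frac{t}{t-f(x(\omega))}\,q(x(\omega)).$$

This functional vanishes on all multiples of $g_1,\dots,g_n$. The other factors in (5.1) are affine, so by (3.10) it also vanishes on the remaining products that contain $t-f$. As $t\uparrow0$, we have $\Lambda_t(q)\to q(0)$. So for $t$ close to $0$, it is positive on the products of at most $k$ box constraints, and $\Lambda_t/\Lambda_t(1)$ solves (5.1).

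(ii) Put $\varepsilon:=\sqrt{8/\kappa}$, and minimize $f=\frac18(1+x)(x^2+\varepsilon^2)$ on $[-1,1]$. Then $S=\{-1\}$, and (1.4) and (1.5) hold. As $t\uparrow0$, there are complex points $z_t\to\mathrm i\varepsilon$ with $f(z_t)=t$. If $a+b\le1/\varepsilon$, then $(1+\mathrm i\varepsilon)^a(1-\mathrm i\varepsilon)^b$ has positive real part. Hence $q\mapsto\operatorname{Re}q(z_t)$ solves (5.1) for $t$ close to $0$. ∎

*Remark* Corollary 5.1 does not extend to all convex outer functions. Let

$$\psi(y)=|y_1|+[y_2]_+^2-y_3,\qquad F(x)=(x_1,x_2^2,x_2^4).$$

Then $\psi\circ F=|x_1|$, whose minima are weak sharp. At the complex point $z=(0,\mathrm i\varepsilon)$, the vector $F(z)$ is real and $\psi(F(z))=-\varepsilon^4$. Put $t=-\varepsilon^4$, and consider the box constraints together with all polynomials $t-h\circ F$, where $h$ is an affine minorant of $\psi$. The functional $q\mapsto\operatorname{Re}q(z)$ is nonnegative on every product of at most $1/\varepsilon$ of them. So no level is exact.
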